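# Age-Based Scheduling with Few Cardinalities per Slot: The Memory Cost for a Quantum Switch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a memory-constrained quantum switch that may schedule requests of at most $d$ distinct cardinalities in a slot. We ask how many registers it needs to match the age of entanglement establishment (AoEE) of an optimal unrestricted switch with $M$ registers. In the limit of many requests, with success probabilities bounded away from zero, we show that

$$M_d=M-1+\max\left\{1,\left\lfloor \frac{M-1}{2^d-1}\right\rfloor\right\}$$

registers always suffice, and that $M_d-3$ do not suffice in general whenever $M_d-3\ge M$. For a finite request set, we give a low-complexity policy with an explicit error bound. The results rest on a knapsack theorem that is exact for every $M$ and $d$. For integer item sizes, every unbounded knapsack solution of load at most $M$ is an average of solutions with at most $d$ item types and load at most $M_d$, and $M_d$ cannot be lowered.

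## I. Introduction

A quantum switch entangles a group of users by establishing a link-level entanglement (LLE) with each of them and then measuring its own qubits jointly. A request of cardinality $\lambda$, that is, one with $\lambda$ users, occupies $\lambda$ memory registers and calls for a $\lambda$-qubit measurement. Since registers are scarce, the switch must choose which requests share the memory in each slot.

Promponas, Valls and Tassiulas [1] studied this choice for queue stability. Mitrolaris, Banerjee and Ulukus [2] introduced the AoEE and proposed three policies. Two of them are made tractable by scheduling a single cardinality per slot. The third mixes cardinalities, and in their experiments it performs best when the memory is small. The index policies of [3] mix cardinalities freely and perform better still in simulations. Mixing therefore helps, but these works do not say how much of it is needed. This leads to our question:

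*If a switch may mix only $d$ cardinalities in a slot, how many additional registers make up for the restriction?*

The question is related to the study of sparse solutions of the unbounded knapsack problem. A pigeonhole exchange, due to Eisenbrand and Shmonin [4], shows that about $\log_2 M$ item types suffice for an optimal solution; see also [5]. With fewer types and the same capacity, some profit is lost. One type guarantees a fraction $0.5913\ldots$ of the optimum [6], and upper and lower bounds for more types are obtained in [7], as reported in [8]. Kuhlmann, Oertel and Weismantel [9] approximate a target load by few types, without an objective function. Their error decays exponentially in the number of types. Enlarged capacity has been studied for bounded-space bin packing in [10].

Our contributions are as follows.

- We determine the least capacity, $M_d$, at which $d$ item types always match the unrestricted knapsack optimum at capacity $M$ (Theorem 1).
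- We give a $d$-cardinality policy with $M_d$ registers whose AoEE is within a factor $(1+\varepsilon)^2$ of the unrestricted optimum with $M$ registers. Here $\varepsilon$ is explicit, and vanishes as the number of requests grows with $M$ fixed and success probabilities bounded below (Theorem 2).
- We show that, for any memory size between $M$ and $M_d-3$, a loss persists on arbitrarily large request sets (Theorem 3).

In this many-request regime, the relative memory overhead is thus about $1/(2^d-1)$: a doubling for one cardinality, a third for two, and a seventh for three.

The case $d=1$ of Theorem 1 is elementary, and the case $M_d=M$ is the classical logarithmic support bound. To the best of our knowledge, the remaining cases are new. We use the exchange of [4] to remove one type at a time. Adding up the worst-case costs of these steps gives about twice the correct overhead for large $d$. In [6] and [9] such accumulation really occurs, since instances with many types are worse than those with $d+1$ types. Our main technical point is that for memory it can be avoided entirely.

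## II. System Model

We use the model of [2]. There are $N$ users and $R$ requests, and request $r$ involves a distinct set of users $\mathcal G(r)$. Let $\Lambda$ be the set of request cardinalities, let $k=|\Lambda|$, and let $\mathcal C(\lambda)$ be the set of requests of cardinality $\lambda$. We assume $2\le\lambda\le M$ for all $\lambda\in\Lambda$.

In each slot, the switch schedules distinct requests whose cardinalities sum to at most the memory size. A scheduled request $r\in\mathcal C(\lambda)$ is served with probability

$$\rho_r=q_\lambda\prod_{i\in\mathcal G(r)}p_i>0,$$

independently of all other attempts. Here $p_i$ and $q_\lambda$ are the LLE and swapping success probabilities. Unused LLEs are discarded at the end of the slot. We write $\rho_{\min}=\min_r\rho_r$.

The age $h_r(t)$ starts at $h_r(1)=1$. It returns to $1$ after a slot in which $r$ is served, and otherwise grows by one. The average AoEE of a causal policy $\pi$ is

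$$\Delta^\pi=\frac1R\sum_{r=1}^R\Delta_r^\pi,\qquad \Delta_r^\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[h_r(t)].$$

A *$d$-cardinality policy* schedules at most $d$ distinct cardinalities in every slot. These may change from slot to slot. The SSR and SMW policies of [2] have $d=1$.

Let $\Delta_d^\star(M')$ be the infimum of $\Delta^\pi$ over $d$-cardinality policies with $M'$ registers. The unrestricted optimum with $M$ registers is $\Delta^\star(M)=\Delta_k^\star(M)$.

## III. Main Results

We first count only how many requests of each cardinality are scheduled. We then turn these counts into a policy, and finally compare ages. The longer proofs are in the appendices.

### A. Sparse Decomposition of Memory Patterns

Up to and including Theorem 1, $\Lambda$ may be any finite set of positive integers.

**Definition 1.** A *pattern* is a vector $z\in\mathbb Z_{\ge0}^\Lambda$, and its *load* is $\ell(z)=\sum_\lambda\lambda z_\lambda$. Each nonzero coordinate is a *block*, with load $\lambda z_\lambda$. Let $\mathcal Z_d(M)$ be the set of patterns with at most $d$ blocks and load at most $M$. Let $\mathcal P_d(M)$ be its convex hull, and let $\mathcal P(M)=\mathcal P_{|\Lambda|}(M)$.

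Fix $M$. The *excess* of a pattern is $E(z)=\ell(z)-(M-1)$. For $z\neq0$, let $b(z)$ be its smallest block load. For $s\ge1$, put

$$U_s=\max\left\{1,\left\lfloor\frac{M-1}{2^s-1}\right\rfloor\right\},$$

so that $U_s$ is nonincreasing in $s$ and $M_d=M-1+U_d$.

Removing a block can be expensive when some block is very small. We therefore keep the excess below the smallest block load, so that an expensive step occurs only when little has been spent. The next lemma shows that this condition can be maintained.

**Lemma 1.** *Let $z$ have $s\ge2$ blocks and satisfy $E(z)\le\min\{b(z),U_s\}$. Then $z=(z^++z^-)/2$ for nonzero patterns $z^+$ and $z^-$, each with at most $s-1$ blocks, such that*

$$E(z^\pm)\le\min\{b(z^\pm),U_{s-1}\}.\tag{1}$$

For the converse, we use $d$ cardinalities that are nearly in geometric progression, together with a smaller one.

**Lemma 2.** *Let $M\le M'<M_d$, and put $j=M_d-M'$ and $\gamma=j/(20\cdot2^dM)$. There are a set $\Lambda$ of $d+1$ integers, each at least $\lceil j/2\rceil$ and with sum $M$, and weights $w_\lambda>0$, such that*

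$$(1+\gamma)\sum_\lambda w_\lambda x_\lambda\le\sum_\lambda w_\lambda\qquad\text{for all }x\in\mathcal P_d(M').\tag{2}$$

The two lemmas give the exact threshold.

**Theorem 1.** *Let $M,d\ge1$ be integers. For every finite set $\Lambda$ of positive integers,*

$$\mathcal P(M)\subseteq\mathcal P_d(M_d).$$

*For every $M'$ with $M\le M'<M_d$, there is a set $\Lambda$ of $d+1$ positive integers for which $\mathcal P(M)\not\subseteq\mathcal P_d(M')$.*

*Proof.* Take a pattern of load at most $M$. If it has at most $d$ blocks, it already lies in $\mathcal Z_d(M_d)$. Otherwise, Lemma 1 applies, because the excess is at most $1$.

Since $U_s$ is nonincreasing, (1) lets us apply the lemma again to each resulting pattern that has more than $d$ blocks. The process terminates and writes the original pattern as a convex combination of patterns with at most $d$ blocks. Each of these came from a pattern with $s\ge d+1$ blocks. Its excess is therefore at most $U_{s-1}\le U_d$, and its load is at most $M_d$.

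For the second claim, take $\Lambda$ from Lemma 2. The all-ones pattern has load $M$ and violates (2). ∎

In knapsack terms, for any profits, some solution with at most $d$ types and capacity $M_d$ is as profitable as the unrestricted optimum with capacity $M$. No smaller capacity has this guarantee.

For the switch, Theorem 1 lets us reproduce a stationary randomized policy exactly, provided that no request takes too large a share of its cardinality's attempts.

**Corollary 1.** *Suppose a stationary randomized policy with $M$ registers schedules request $r$ with probability $u_r>0$. Put $x_\lambda=\sum_{r\in\mathcal C(\lambda)}u_r$, and assume $u_r\le x_\lambda/\lfloor M_d/\lambda\rfloor$ for all $\lambda$ and all $r\in\mathcal C(\lambda)$. Then some stationary randomized $d$-cardinality policy with $M_d$ registers gives every request the same average age.*

*Proof.* Since $x\in\mathcal P(M)$, we can draw $z\in\mathcal Z_d(M_d)$ with mean $x$. For each $\lambda$, the numbers $z_\lambda u_r/x_\lambda$, $r\in\mathcal C(\lambda)$, lie in $[0,1]$ and sum to the integer $z_\lambda$. Any such numbers are the marginals of a random subset of size $z_\lambda$ [11]. Scheduling these subsets, independently over slots, selects $r$ with probability $u_r$. ∎

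### B. $d$-Cardinality Ticket Scheduling Policies

To compete with all causal policies, we must also space the services of each request evenly. Define

$$\sigma_r=\rho_r^{-1/2},\qquad A_\lambda=\sum_{r\in\mathcal C(\lambda)}\sigma_r,\qquad \Phi_d(M')=\min_{x\in\mathcal P_d(M')}\frac1{2R}\sum_{\lambda}\frac{A_\lambda^2}{x_\lambda}.$$

The following family borrows square-root spacing in virtual time from broadcast scheduling [12].

**Definition 2.** A *$d$-cardinality ticket policy* with $M'$ registers is specified by a distribution $\phi$ on $\mathcal Z_d(M')$. It is initialized in two steps.

1. Split each $\mathcal C(\lambda)$ into $m_\lambda=\lfloor M'/\lambda\rfloor$ groups, some possibly empty. To do so, add the requests one at a time to a group whose current sum of $\sigma_r$ is smallest.
2. Draw independent offsets $\xi_r$, uniform on $(0,1)$. Give request $r$ tickets with labels $(n+\xi_r)\sigma_r$, for $n=0,1,2,\ldots$

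In each slot, the switch independently draws $z$ from $\phi$ and, for each $\lambda$, selects $z_\lambda$ of the $m_\lambda$ groups uniformly at random. Each selected nonempty group schedules the owner of its smallest remaining ticket. The ticket is removed if the request is served.

Only the next ticket of each request needs to be stored, and a heap updates a group in $O(\log R)$ operations. The next lemma bounds the performance. Its lower bound adapts the standard argument of [13].

**Lemma 3.** *Let $M'\ge\max\Lambda$ and $D=3k/(2\rho_{\min})$. Then*

$$\frac12+\Phi_d(M')\ \le\ \Delta_d^\star(M')\ \le\ \frac12+\left(\sqrt{\Phi_d(M')}+\sqrt D\right)^2,$$

*and some $d$-cardinality ticket policy satisfies the upper bound.*

The distribution $\phi$ is found offline from the $k$-variable convex program that defines $\Phi_d(M')$. Only its mean matters for the bound, so by Carathéodory's theorem it needs at most $k+1$ patterns.

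### C. The Memory Cost of Using $d$ Cardinalities

We can now answer the question of Section I.

**Theorem 2.** *For every request set and every $d\ge1$, some $d$-cardinality ticket policy $\pi$ with $M_d$ registers satisfies*

$$\Delta^\pi\le(1+\varepsilon)^2\,\Delta^\star(M),\qquad \varepsilon=\sqrt{\frac{3kM}{2R\rho_{\min}}}.$$

*Proof.* Write $\Phi=\Phi_k(M)$. Theorem 1 gives $\Phi_d(M_d)\le\Phi$.

We have $\sum_\lambda A_\lambda\ge R$, and every $x\in\mathcal P(M)$ has $\sum_\lambda x_\lambda\le M/2$. By the Cauchy–Schwarz inequality, $\Phi\ge R/M$, and hence $D\le\varepsilon^2\Phi$. The two bounds of Lemma 3 now give

$$\Delta^\pi\le\tfrac12+(1+\varepsilon)^2\Phi\le(1+\varepsilon)^2\Delta^\star(M).\qquad∎$$

For example, take all $2^N-N-1$ possible requests, as in [2]. Suppose that $p_i\ge p>1/2$ and $q_\lambda\ge q>0$ for constants $p$ and $q$, and that $M$ is polynomial in $N$. Then $\rho_{\min}\ge qp^N$, so $\varepsilon$ is exponentially small in $N$.

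An error term cannot be avoided for small request sets. Consider $k>d$ reliable requests of distinct cardinalities that fit in the memory together. Then $\Delta^\star(M)=1$, while a $d$-cardinality policy serves at most $d$ requests per slot, however large its memory is.

**Theorem 3.** *Let $M\le M'\le M_d-3$. There is a sequence of request sets with $d+1$ cardinalities, all success probabilities equal to one, and $R\to\infty$, along which*

$$\liminf\frac{\Delta_d^\star(M')}{\Delta^\star(M)}\ \ge\ 1+\frac{M_d-M'}{20\cdot2^dM}.$$

*Proof.* Take $\Lambda$, $w$ and $\gamma$ from Lemma 2. Since $j\ge3$, all cardinalities are at least two. Let $W=\sum_\lambda w_\lambda$. Using sufficiently many users, choose $|\mathcal C(\lambda)|=\lceil n\sqrt{w_\lambda}\,\rceil$ and let $n\to\infty$. Then $A_\lambda=|\mathcal C(\lambda)|$ and $n^2/R\to\infty$.

The all-ones pattern lies in $\mathcal P(M)$, so Lemma 3 gives

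$$\Delta^\star(M)\le(1+o(1))\frac{n^2W}{2R}.$$

For $x\in\mathcal P_d(M')$, the Cauchy–Schwarz inequality and (2) give

$$\sum_\lambda\frac{w_\lambda}{x_\lambda}\ge\frac{W^2}{\sum_\lambda w_\lambda x_\lambda}\ge(1+\gamma)W.$$

Hence $\Delta_d^\star(M')\ge(1+\gamma)n^2W/(2R)$, again by Lemma 3. ∎

Therefore, in the many-request limit, the least memory size $M'\ge M$ that always compensates for the restriction is one of $M_d-2$, $M_d-1$ and $M_d$. This uncertainty of two registers arises because the extremal instance of Theorem 1 contains an item of size one, whereas a request has at least two users.

## IV. Numerical Results

The table lists $M_d$ for several memory sizes. All values in this section are computed from the formulas above.

| $M$ | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d=6$ |
|---|---|---|---|---|---|---|
| 20 | 38 | 25 | 21 | 20 | 20 | 20 |
| 32 | 62 | 41 | 35 | 33 | 32 | 32 |
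| 100 | 198 | 132 | 113 | 105 | 102 | 100 |
| 1000 | 1998 | 1332 | 1141 | 1065 | 1031 | 1014 |

Allowing a second cardinality removes about two thirds of the overhead. For $M=20$, one of the sizes used in [2], three cardinalities and one extra register suffice in the many-request limit.

Next, consider $M=20$, $d=2$ and $\Lambda=\{2,6,12\}$. With 23 registers, every pattern with at most two blocks is bounded coordinatewise by one of

$$(0,1,1),\ (5,0,1),\ (2,3,0),\ (5,2,0),\ (8,1,0),\ (11,0,0).$$

Under the weights $(1,5,12)$, each of these has weight at most 17, whereas $(1,1,1)$ has load 20 and weight 18. Take reliable requests in the proportions $1:\sqrt5:\sqrt{12}$. As in the proof of Theorem 3, every two-cardinality policy with 23 registers is asymptotically worse, by a factor of at least $18/17$, than the unrestricted optimum with 20. With 24 registers, the missing pattern becomes available as the average of $(0,2,1)$ and $(2,0,1)$.

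We have not optimized the constant in Theorem 3. The exact trade-off between age and memory for sizes strictly between $M$ and $M_d$ is left for future work.

## Appendix A: Proof of Lemma 1

Number the blocks so that their loads satisfy $b_1\le\cdots\le b_s$. Write $E=E(z)$, $U=U_s$ and $U'=U_{s-1}$. By hypothesis, $E\le\min\{b_1,U\}$. We also have

$$U'\ge2U-1\ge U.\tag{3}$$

This is clear if $U=1$. Otherwise, it follows from $M-1\ge(2^s-1)U\ge(2^{s-1}-1)\,2U$.

*Exchanges.* Let $P$ and $Q$ be disjoint nonempty sets of blocks. The exchange $(P,Q)$ forms $z^+$ by doubling the blocks in $P$ and deleting those in $Q$. It forms $z^-$ by doing the opposite. Both patterns are nonzero and have at most $s-1$ blocks, and their average is $z$. No surviving block becomes smaller, and

$$E(z^\pm)=E\pm\big(\ell(P)-\ell(Q)\big).$$

It remains to choose an exchange that satisfies (1).

*Pigeonhole step.* Take $n\ge1$ blocks of total load $L$. Their $2^n$ subsets have loads in $[0,L]$, so two distinct subsets differ in load by at most $L/(2^n-1)$. Removing their intersection gives disjoint sets $P$ and $Q$ with

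$$0\le g:=\ell(P)-\ell(Q)\le\left\lfloor\frac{L}{2^n-1}\right\rfloor.\tag{4}$$

The set $P$ is nonempty. If $g$ is smaller than each of the $n$ block loads, then $Q$ is nonempty too.

**Case 1: $b_2\le U'$.** Use the exchange $(\{2\},\{1\})$. Then

$$E(z^+)=E+b_2-b_1\le b_2\le U',$$

and every block of $z^+$ has load at least $b_2$. Also, $E(z^-)\le E\le\min\{b_1,U'\}$ and $b(z^-)\ge b_1$. Thus (1) holds.

**Case 2: $b_1>U'$.** Apply (4) to all $s$ blocks, so that $(2^s-1)g\le M-1+E$. We claim that $E+g\le U'$.

If $g<E$, then $E+g\le2U-1\le U'$ by (3). If $g\ge E$, then

$$M-1\ge(2^s-1)g-E\ge(2^s-2)g\ge(2^{s-1}-1)(E+g),$$

and the claim follows because $E+g$ is an integer.

Moreover, $g\le U'$. For $E\ge0$ this follows from the claim, and for $E<0$ it follows from (4). Hence $g<b_1$, so $(P,Q)$ is an exchange. Both resulting patterns have excess at most $E+g\le U'<b_1$, which gives (1).

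**Case 3: $b_1\le U'<b_2$.** Blocks $2,\ldots,s$ have total load $M-1+E-b_1\le M-1$. Applying (4) to these blocks gives $0\le g\le U'<b_2$, so both $P$ and $Q$ are nonempty.

If $E+g\le b_1$, use $(P,Q)$. Both excesses are at most $b_1\le U'$, and all block loads are at least $b_1$. Thus (1) holds.

If $E+g\ge b_1+1$, use $(P,Q\cup\{1\})$. In $z^+$, block 1 is deleted, and

$$E(z^+)=E+g-b_1\le g\le U'<b_2\le b(z^+).$$

In $z^-$, block 1 has load $2b_1$, and all other blocks have load greater than $U'$. Since $b_1-g\le E-1$, (3) gives

$$E(z^-)=E+b_1-g\le2E-1\le\min\{2b_1,U'\}.$$

So (1) holds here as well. The three cases are exhaustive. ∎

## Appendix B: Proof of Lemma 2

Since $M_d>M$, we have $M_d=M-1+\lfloor(M-1)/(2^d-1)\rfloor$. Put $\eta=\lceil j/2\rceil$ and write

$$M-\eta=(2^d-1)K+t,\qquad 0\le t\le2^d-2,$$

with $K$ and $t$ integers. Then $K\ge\lfloor(M-1)/(2^d-1)\rfloor-(\eta-1)$, and so

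$$2^dK+t=M-\eta+K\ge M_d-2(\eta-1)>M'.\tag{5}$$

As $M'\ge M$, this also shows that $K>\eta\ge1$.

Define cardinalities $a_i$ and weights $w_i$ by

$$\begin{aligned}
a_0&=\eta,& w_0&=\eta/M',\\
a_i&=2^{i-1}K,& w_i&=2^i-1\qquad(1\le i<d),\\
a_d&=2^{d-1}K+t,& w_d&=2^{d+2}.
\end{aligned}$$

The $a_i$ are distinct, are at least $\eta$, and sum to $M$. Let $V=\sum_{i=1}^dw_i$, so that $4\cdot2^d\le V<5\cdot2^d$.

Take $z\in\mathcal Z_d(M')$, with coordinates indexed by $0,\ldots,d$, and let $S=\sum_{i=1}^dw_iz_i$. We claim that $S\le V-1$ unless $z_1=\cdots=z_d=1$. By (5), $2a_d>M'$, so $z_d\le1$.

- Suppose $z_d=0$. For $1\le i<d$ we have $w_i/a_i<2/K$. By (5) and $K\ge2$, we get $S\le2^{d+1}+2t/K<3\cdot2^d\le V-1$.
- Suppose $z_d=1$. By (5), types $1,\ldots,d-1$ have total load less than $2^{d-1}K$. While some type $i$ with $1\le i\le d-2$ occurs twice, replace two of its copies by one copy of type $i+1$. This preserves the load and raises the weight by one. The load bound prevents type $d-1$ from ever occurring twice. The process thus ends with at most one copy of each of these types. Hence $S\le V$, with equality only if $z_1=\cdots=z_d=1$. Since $S$ is an integer, the claim follows.

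If $z_1=\cdots=z_d=1$, then $z_0=0$, because $z$ has at most $d$ blocks. Otherwise, $S\le V-1$ and $w_0z_0\le1$. In both cases, $\sum_{i=0}^dw_iz_i\le V$, and this bound extends to $\mathcal P_d(M')$ by convexity.

Finally, $M'<2M$ gives

$$\frac1V\sum_{i=0}^dw_i=1+\frac{\eta}{M'V}\ge1+\frac{j}{20\cdot2^dM}.\qquad∎$$

## Appendix C: Proof of Lemma 3

*Lower bound.* Fix a $d$-cardinality policy and a horizon $T$. If request $r$ is served $Y_r$ times, its ages form at most $Y_r+1$ runs of the form $1,2,\ldots$ By convexity,

$$\sum_{t=1}^Th_r(t)\ge\frac T2+\frac{T^2}{2(Y_r+1)}.$$

Let $u_r(T)$ be the expected fraction of slots in which $r$ is scheduled, so that $\mathbb E[Y_r]=T\rho_ru_r(T)$. Pass to a subsequence of horizons along which each $u_r(T)$ converges to some $u_r$. The vector $x_\lambda=\sum_{r\in\mathcal C(\lambda)}u_r$ lies in $\mathcal P_d(M')$. Jensen's inequality, followed by the Cauchy–Schwarz inequality, gives

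$$\Delta^\pi\ge\frac12+\frac1{2R}\sum_r\frac{\sigma_r^2}{u_r}\ge\frac12+\frac1{2R}\sum_\lambda\frac{A_\lambda^2}{x_\lambda}\ge\frac12+\Phi_d(M').$$

*Inter-service times.* Consider a ticket policy whose distribution $\phi$ has mean $x$, with all $x_\lambda>0$. Let $\bar\sigma=\rho_{\min}^{-1/2}$. Fix a nonempty group $G\subseteq\mathcal C(\lambda)$ and put $A_G=\sum_{r\in G}\sigma_r$. The greedy grouping ensures that

$$A_G\le A_\lambda/m_\lambda+\bar\sigma.\tag{6}$$

The group is selected with probability $\theta=x_\lambda/m_\lambda$, independently in each slot. Given the offsets, the numbers of slots spent on its successive tickets are therefore independent and geometric. For a ticket of $r'$, the mean is $\sigma_{r'}^2/\theta$ and the variance is at most $\sigma_{r'}^4/\theta^2$.

Fix $r\in G$. For $n\ge1$, let $I_n$ be the time between its $n$th and $(n+1)$th services. This is the total time spent on the group's tickets whose labels lie in a half-open interval of length $\sigma_r$.

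That interval contains one ticket of $r$. Given $\xi_r$, the numbers of tickets of the other requests in it are independent. The number for $r'$ is the floor or the ceiling of $\sigma_r/\sigma_{r'}$. It has mean $\sigma_r/\sigma_{r'}$ and variance at most $\sigma_r/\sigma_{r'}$, and its law does not depend on $\xi_r$. Consequently,

$$\mu:=\mathbb E[I_n]=\frac{\sigma_rA_G}{\theta},\qquad \operatorname{Var}(I_n)\le2\sum_{r'\in G}\frac{\sigma_r}{\sigma_{r'}}\frac{\sigma_{r'}^4}{\theta^2}\le\frac{2\mu\bar\sigma^2}{\theta}.\tag{7}$$

*Average age.* Let $I_0$ be the time of the first service of $r$, which has a finite second moment. Fix $\delta>0$ and put $J=\lceil(1+\delta)T/\mu\rceil$.

In any interval of labels, the number of tickets of $r'$ differs by at most one from the length of the interval divided by $\sigma_{r'}$. Hence, given the offsets, $I_1+\cdots+I_J$ is a sum of $O(T)$ independent geometric variables with total mean $J\mu+O(1)$. These variables have finitely many distinct laws. By a Chernoff bound, the sum is less than $T$ with probability $e^{-\Omega(T)}$, uniformly in the offsets. Therefore,

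$$\sum_{t=1}^T\mathbb E[h_r(t)]\le\sum_{n=0}^J\frac{\mathbb E[I_n(I_n+1)]}2+T^2e^{-\Omega(T)}.$$

Divide by $T$, let $T\to\infty$, and then let $\delta\to0$. By (7),

$$\Delta_r^\pi\le\frac12+\frac{\sigma_rA_G}{2\theta}+\frac{\bar\sigma^2}{\theta}.$$

Summing over requests, and using (6) and $A_\lambda\le|\mathcal C(\lambda)|\bar\sigma$, we obtain

$$\Delta^\pi\le\frac12+\frac1{2R}\sum_\lambda\frac{A_\lambda^2+3m_\lambda|\mathcal C(\lambda)|\bar\sigma^2}{x_\lambda}.\tag{8}$$

*Choice of $\phi$.* Let $x^\star$ attain $\Phi=\Phi_d(M')$. Let $x^\circ_\lambda=m_\lambda/k$. The vector $x^\circ$ is an average of one-block patterns, so it lies in $\mathcal P_d(M')$. Put $\beta=\sqrt{D/\Phi}$, and choose $\phi$ with mean

$$x=\frac{x^\star+\beta x^\circ}{1+\beta}.$$

In (8), use $x\ge x^\star/(1+\beta)$ for the first term of the numerator, and $x\ge\beta x^\circ/(1+\beta)$ for the second. This gives

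$$\Delta^\pi\le\frac12+(1+\beta)\Phi+\left(1+\frac1\beta\right)D=\frac12+\left(\sqrt\Phi+\sqrt D\right)^2.\qquad∎$$
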